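# On a short proof of the existence theorem for neural networks with limited range integer weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Draghici (2002) showed that step-activation networks with integer weights in $[-p,p]$ can solve every two-class problem inside the unit hypercube centered at the origin of $\mathbb R^n$, $n\ge2$, provided that patterns of opposite classes are at distance at least $\max\{1/p,\sqrt n/(2p)\}$. The original proof dissects the hypercube into simplexes, bounds their diameters and computes the equations of their facets. This paper replaces that argument with one explicit formula for the network and one elementary inequality. The new proof gives the same constant, covers the closed hypercube and infinite pattern sets, and verifies the weight range in every layer. It uses no outside result. We also show that the term $1/p$ cannot be lowered when $p\ge2$, and that for $n\ge4$ the distance bound is optimal up to a factor of at most $2+1/p$.

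*Keywords:* Integer weights; Threshold networks; Classification

## 1. Introduction

A neuron whose weights and threshold are bounded integers can implement only finitely many hyperplanes. If none of them separates two given patterns, adding neurons does not help. It is therefore natural to ask how far apart two classes must be for a given weight range to suffice.

The main theorem of Draghici (2002, Proposition 1) answers this question for step units and for patterns inside the centered unit hypercube of $\mathbb R^n$, $n\ge2$. Integer weights in $[-p,p]$ suffice whenever the distance between the classes is at least

$$l_0=\max\left\{\frac1p,\frac{\sqrt n}{2p}\right\}. \tag{1}$$

The original statement writes the first term as $l$, and its proof sets $l=1/p$. Since that letter also denotes half the side of the pattern domain, Section 4.2 settles the other possible readings as well.

The purpose of this paper is to prove the theorem without dissecting the hypercube. The whole proof is in Section 4.1.

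## 2. Existing work

Beiu (1996) derived entropy bounds for classification by quantizing the input space. The most direct argument of this kind uses the axis-parallel grid of step $1/p$. Its cells have diameter $\sqrt n/p$, which is twice the bound (1) for $n\ge4$, so it does not prove the theorem.

Early existence results for the range $[-p,p]$ were announced by Draghici and Sethi (1997) and Draghici (1999). The abstract of the former states that a distance of $1/p$ suffices. Proposition 3 below shows that this cannot hold on the whole unit hypercube in high dimensions.

The closest work, and the simplest proof of (1) known to us, is that of Draghici (2002). It has five steps:

1. The diameter of a simplex is shown to be the length of its longest edge.
2. A hypercube of side $1/p$ is covered by simplexes, and their edge lengths are calculated.
3. The equations of the facets are obtained from determinants.
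4. The construction is translated over the domain.
5. Layers of AND and OR units are invoked to assemble the regions.

Three ingredients of our proof come from earlier work. First, hyperplanes with normals $\pm e_i\pm e_j$ already occur among Draghici's facets. Second, expressing a class as a union of polyhedra with two hidden layers is classical (Lippmann, 1987). Our last two layers have essentially the form used by Dirksen, Finke and Genzel (2024, Section 2), whose first layer has random real weights. Third, Lemma 1 is a form of the known fact that the Voronoi cell of the lattice $D_n$ has circumradius $\max\{1,\sqrt n/2\}$ (Conway & Sloane, 1988, Chapters 4 and 21). We prove it directly.

Our contribution is the observation that rounding up the thresholds at each pattern reduces the entire theorem to this inequality.

## 3. Definitions and general considerations

Throughout, $n\ge2$ and $p\ge1$ are integers, $Q=[-1/2,1/2]^n$, the vectors $e_1,\dots,e_n$ are the standard basis, and $\|\cdot\|$ is the Euclidean norm. The step function is $\sigma(z)=1$ for $z>0$ and $\sigma(z)=0$ for $z\le0$.

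**Definition.** A *$p$-network* is a finite feedforward network of units $y\mapsto\sigma(w\cdot y+\theta)$ in which each unit reads only the preceding layer, and all weights $w_i$ and thresholds $\theta$ are integers in $[-p,p]$. It *solves* the problem $(A,B)$ if its output is $1$ on $A$ and $0$ on $B$.

**Definition.** Two points of $\mathbb R^n$ are *indistinguishable* if every unit with integer weights and threshold in $[-p,p]$ has the same output on both.

No $p$-network can put indistinguishable points in different classes, because its first layer already identifies them.

The idea of the proof is to surround each pattern $a\in A$ with its own polyhedron. In each of a few directions $w$, we move the hyperplane through $a$ outwards until its threshold is an integer. The threshold changes by less than $1$, and this keeps the polyhedron small. The polyhedra may overlap, and we never need to know their vertices or how they fit together.

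## 4. Main results

### 4.1. The existence theorem

**Lemma 1.** *If $u\in\mathbb R^n$ satisfies $|u_i|+|u_j|<1$ for all $i\ne j$, then $\|u\|<\max\{1,\sqrt n/2\}$.*

**Proof.** Let $N=\max\{n,4\}$, and let $s\ge t$ be the two largest of $|u_1|,\dots,|u_n|$. Then $s+t<1$, so $t<1/2$. Since $2t^2\le 2st$,

$$\|u\|^2\;\le\; s^2+(N-1)t^2\;\le\;(s+t)^2+(N-4)t^2\;<\;1+\frac{N-4}{4}\;=\;\frac N4 .\qquad\square$$

**Proposition 1** (Draghici's theorem). *Let $A,B\subseteq Q$ satisfy $\|a-b\|\ge l_0$ for all $a\in A$ and $b\in B$. Then a $p$-network with two hidden layers solves $(A,B)$.*

**Proof.** Let $W=\{\pm pe_i\pm pe_j: i<j\}$, with all four choices of signs, and define

$$g_a(x)=\sigma\Big(1-\sum_{w\in W}\sigma\big(w\cdot x-\lceil w\cdot a\rceil\big)\Big),\qquad F(x)=\sigma\Big(\sum_{a\in A}g_a(x)\Big). \tag{2}$$

For $a\in Q$ and $w\in W$ we have $|w\cdot a|\le p$, so $\lceil w\cdot a\rceil$ is an integer in $[-p,p]$. In particular, there are only finitely many different $g_a$, and if $A$ is infinite we include each of them once in the sum. The last two layers use only the values $0$ and $\pm1$. Hence $F$ is a $p$-network. By construction,

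$$g_a(x)=1\iff w\cdot x\le\lceil w\cdot a\rceil\ \text{ for all } w\in W. \tag{3}$$

Thus $g_a(a)=1$, and $F=1$ on $A$.

Conversely, suppose that $F(x)=1$, so that $g_a(x)=1$ for some $a\in A$. By (3), $w\cdot(x-a)<1$ for all $w\in W$. Choosing the signs in $w$ to match those of $u=p(x-a)$ gives $|u_i|+|u_j|<1$ for all $i\neq j$. Lemma 1 yields $\|x-a\|<l_0$, so $x\notin B$. Therefore $F=0$ on $B$. $\square$

### 4.2. Further considerations

The proof of the theorem is now complete. This subsection checks that no valid form of the original statement has been lost, and measures how much room the bound leaves.

Draghici (2002) places the patterns in $[-l,l]^n$ with $l<1/2$. Besides (1), which is the bound derived there, the text admits two other readings:

- $\max\{l,\sqrt n/(2p)\}$, if $l$ is taken to be the half-side in the maximum too;
- $\sqrt n/(2p)$ alone, as in the informal summary in Section 4 of that paper.

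The next result decides both readings for every $n$ and $p$. They hold for all $l<1/2$ exactly when $n\ge4$ or $p=1$.

**Proposition 2.**

*(i) If $n\ge4$ or $p=1$, a $p$-network solves every problem in $[-l,l]^n$, $l<1/2$, whose classes are at distance at least $\sqrt n/(2p)$.*

*(ii) If $p\ge2$, the interior of $Q$ contains indistinguishable pairs at distances arbitrarily close to $1/p$.*

*(iii) If $p\ge2$ and $n\in\{2,3\}$, then for some $l<1/2$ the hypercube $[-l,l]^n$ contains an indistinguishable pair at distance greater than $\max\{l,\sqrt n/(2p)\}$.*

**Proof.** For $n\ge4$ we have $l_0=\sqrt n/(2p)$, so (i) follows from Proposition 1. For $p=1$, use the network (2) with $W=\{\pm e_1,\dots,\pm e_n\}$. It is a $1$-network and satisfies (3), so $F=1$ on $A$. Suppose that $g_a(x)=1$ with $a,x\in[-l,l]^n$. By (3), $a_i\le0$ implies $x_i\le0$, and $a_i\ge0$ implies $x_i\ge0$. Hence $|x_i-a_i|\le l$ for every $i$, so $\|x-a\|<\sqrt n/2$ and $x\notin B$.

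For (ii) and (iii), let $\sum_i|b_i|<1/p$ and $a=\varepsilon b$ with $0<\varepsilon<1$. Every admissible weight vector satisfies $|w\cdot a|\le|w\cdot b|<1$. A unit with $\theta\ne0$ therefore outputs $\sigma(\theta)$ at both points. A unit with $\theta=0$ also agrees on them, since $w\cdot a=\varepsilon\,w\cdot b$. Thus $a$ and $b$ are indistinguishable.

Taking $b=(1-\varepsilon)e_1/p$ gives the distance $(1-\varepsilon)^2/p$, which proves (ii). For (iii), take $b=(0.88e_1+0.1e_2)/p$, $\varepsilon=0.001$ and $l=0.88/p$. Then

$$p^2\|a-b\|^2=0.999^2\cdot0.7844>0.78,$$

whereas $p^2l^2=0.7744$ and $n/4\le0.75$. $\square$

Part (ii) shows that (1) is the exact optimum for $2\le n\le4$ and $p\ge2$. In higher dimensions, the growth with $\sqrt n$ is necessary.

**Proposition 3.** *The interior of $Q$ contains indistinguishable pairs at distances arbitrarily close to $\sqrt n/(4p+2)$.*

**Proof.** At the point $(\tau,\dots,\tau)$, a unit computes $\sigma(k\tau+\theta)$, where $k=\sum_iw_i$ is an integer. If $k\neq0$ and the root $-\theta/k$ lies in $(0,1/2)$, then $|k|\ge2|\theta|+1$. The root is then at most $|\theta|/(2|\theta|+1)\le p/(2p+1)$. Every unit is therefore constant on the segment $p/(2p+1)<\tau<1/2$, whose length in $\mathbb R^n$ is $\sqrt n/(4p+2)$. $\square$

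Consequently, for $n\ge4$ the bound (1) cannot be improved by a factor larger than $2+1/p$. For $n>36$, a distance of $1/p$ is insufficient for every $p$.

### 4.3. Discussion

The original proof starts from regions and must then show that they cover the domain, that they are small, and that their facets have admissible coefficients. In (2), the coefficients are admissible by construction, and each pattern lies in its own region because $z\le\lceil z\rceil$. Only smallness remains, and that is Lemma 1. The longest-edge lemma, the covering argument, the determinants and the translations are all unnecessary.

Formula (2) also supplies a detail that the original proof leaves implicit. The usual AND unit on $k$ inputs has threshold $-(k-1)$, which is out of range when $k>p+1$. In (2), all hyperplanes face away from the pattern, so a NOR unit with threshold $1$ does the same work for any fan-in. After repeated units are merged, the first layer has at most $2n(n-1)(2p+1)$ units, each with two nonzero weights. The second layer has at most $|A|$ units.

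The entropy and statistical estimates in Draghici (2002) are separate from the existence theorem and are not treated here.

## 5. Conclusions

For $n\ge2$, two classes in the centered unit hypercube at distance at least $\max\{1/p,\sqrt n/(2p)\}$ are separated by the explicit step network (2), whose weights and thresholds are integers in $[-p,p]$. Its correctness follows from rounding and a single inequality. The bound is exact for $2\le n\le4$ and $p\ge2$. For larger $n$, we have determined the best bound only up to the factor $2+1/p$.

## References

Beiu, V. (1996). Entropy bounds for classification algorithms. *Neural Network World*, *6*(4), 497–505.

Conway, J. H., & Sloane, N. J. A. (1988). *Sphere packings, lattices and groups*. New York: Springer.

Dirksen, S., Finke, P., & Genzel, M. (2024). Memorization with neural nets: Going beyond the worst case. *Journal of Machine Learning Research*, *25*. arXiv:2310.00327.

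Draghici, S. (1999). On the computational power of limited precision weights neural networks in classification problems: How to calculate the weight range so that a solution will exist. *Proceedings of IWANN'99*. Berlin: Springer. doi:10.1007/BFb0098197.

Draghici, S. (2002). On the capabilities of neural networks using limited precision weights. *Neural Networks*, *15*, 395–414.

Draghici, S., & Sethi, I. K. (1997). On the possibilities of the limited precision weights neural networks in classification problems. *Proceedings of IWANN'97* (pp. 753–762). Berlin: Springer. doi:10.1007/BFb0032534.

Lippmann, R. P. (1987). An introduction to computing with neural nets. *IEEE ASSP Magazine*, *4*(2), 4–22.
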